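# Undecidability of SHACL Satisfiability and Containment via Counter Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Shapes Constraint Language* (SHACL) is the W3C standard for validating RDF graphs. Pareti, Konstantinidis and Mogavero proved that its satisfiability and containment problems are undecidable, already for several non-recursive fragments. Their argument consists of three reductions, two from the domino problem and one from role-value maps. We replace them with one short reduction from two-counter machines, which imports nothing but Minsky's theorem. It shows that the base language with sequence paths becomes undecidable when any one of property pair equality, cardinality constraints or property pair order is added. This holds with at most four binary relations, on both finite and arbitrary graphs. As in the original work, the result on order assumes generalised RDF and an antisymmetric order on terms.

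## 1. Introduction

A SHACL *document* [11] lists constraints, called *shapes*, that selected nodes of an RDF graph must meet. It is *satisfiable* if some graph meets them, and it is *contained* in another document if every graph valid for the first is valid for the second. Tools for debugging or optimising documents need to answer both questions.

Pareti, Konstantinidis and Mogavero [17] studied these problems through a logic called SCL, and proved that both are undecidable. Fragments of SCL are named after the features added to a base language: sequence (S), alternative (A), zero-or-one (Z) and transitive (T) paths, equality (E), cardinality (C), and order (O, or O′ if only $<$ and $\le$ are allowed). The precise form of their result is Theorems 14–16 of [17], according to which the following problems are undecidable without recursion:

1. sentence satisfiability for SO, SAC, SEC, SEO′ and SZAE, with 4, 3, 4, 4 and 8 binary relations, respectively;
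2. formula satisfiability for the same five fragments extended with T, with the same bounds;
3. both problems for SE, with an unbounded number of binary relations.

Their proof of (1) rests on Berger's theorem on dominoes [4] and forces a grid in five different ways. The hardest case introduces four further relations to make the diagonal of each square unique. Item (2) needs a second reduction, with transitive closure. Item (3) rests on Schmidt-Schauß's encoding of the word problem for groups by role-value maps [18].

We show that unique diagonals, tilings and groups can all be avoided. It is enough that two relations $H$ and $V$ commute. We represent the values $(i,j)$ of two counters by the *set of all nodes* reached from an origin along $H^iV^j$. Each machine instruction then becomes one or two implications, and correctness is an induction on the run.

Several other works are close to ours. Bogaerts, Jakubowski and Van den Bussche [6] also derive undecidability of the full language from [18]. Counting along composed roles was studied by Baader and Sattler [3] and Grandi [9], and undecidability of unrestricted SC is essentially known from that literature (see [12]). Oudshoorn [15] refines the map of [17] for finite and unrestricted models. We have seen only the abstract of [15] and its summary in [16], so we claim no priority for the statements below that go beyond [17]. Oudshoorn, Ortiz and Šimkus [16] use tilings to prove undecidability of *recursive* containment without path operators other than inverse, a separate result that we do not address.

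Our tools are classical. Treating a machine state as a predicate on counter values is the method of Aanderaa and Börger; see [7, Section 2.1], which also treats finite models through inseparability. Counter machines have been combined with commutativity in modal logic [10] and in Kleene algebra [2]. Reaching all relevant nodes from one constant is the spy-point technique [5], which [17] uses in its infinity axioms. Our commutation formulae are taken or adapted from [17]. The contribution is the resulting proof, organised as follows.

- Theorem 1 treats SE, SAC and O′ with sequence paths by a single reduction. It implies (1)–(3) with all their bounds, and also covers finite models, a case left open in [17]. (Sections 4.1 and 4.2)
- Theorem 2 removes alternative paths from the counting case by a substitution. (Section 4.3)
- Corollary 2 transfers the results to satisfiability and containment of SHACL documents. (Section 5)

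No lemma of [17] is used. Its decidability results are outside the scope of this article.

## 2. Preliminaries

We view a graph as a relational structure, reading a triple $\langle x,R,y\rangle$ as the fact $R(x,y)$. The relation $\mathsf{isA}$ stands for `rdf:type`, and it is included whenever we count binary relations. A graph is *finite* if it has finitely many triples.

For the order feature only, we need two conventions of [17]. First, graphs are *generalised* RDF graphs, so literals may be subjects. Second, $\le$ is a partial order on a set of terms that includes the integer literals, and $<$ is its strict part.

A *two-counter machine* $K$ has counters named $H$ and $V$ and finitely many states, including an initial state $q_0$ and a halting state $q_h$. Each state $q\neq q_h$ carries one instruction of the following forms, with $R\in\{H,V\}$:

- $\mathrm{inc}(R,q')$: increment $R$ and go to $q'$;
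- $\mathrm{dec}(R,q',q'')$: if $R>0$, decrement $R$ and go to $q'$; otherwise go to $q''$.

A *configuration* $(q,i,j)$ records the state and the values of $H$ and $V$. The *run* of $K$ starts at $(q_0,0,0)$. The machine *halts* if the run reaches $q_h$. It *cycles* if it does not halt and its counters stay bounded.

We import one result, *Minsky's theorem* [13, 14]: for every partial computable function $f$, some two-counter machine, started with counters $(2^n,0)$, halts iff $f(n)$ is defined, and then holds $(2^{f(n)},0)$. The following consequence is standard.

**Lemma 1.** *No decidable set of machines contains every halting machine and no cycling machine.*

*Proof.* Let $f(n)$ be the output of the $n$-th Turing machine on input $n$. Let $K_n$ load $2^n$ and run Minsky's machine for $f$. Afterwards it halts if the first counter is $1$, and otherwise alternately increments and decrements a counter forever. Thus $K_n$ halts if $f(n)=0$ and cycles if $f(n)=1$.

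Suppose $W$ is a set as in the statement. Some Turing machine, say the $e$-th, outputs $1$ on input $n$ if $K_n\in W$, and $0$ otherwise. If $K_e\in W$, then $f(e)=1$ and $K_e$ cycles. If $K_e\notin W$, then $f(e)=0$ and $K_e$ halts. Both cases contradict the choice of $W$. ∎

## 3. Shapes Constraint Logic: SCL

We recall the part of SCL that we need, in variable-free notation. A *path* $\pi$ is a relation name $R$, an inverse $R^-$, a sequence $\pi\pi'$ (feature S), or an alternative $\pi\cup\pi'$ (feature A). For a set $X$ of elements, $X\pi$ is the set of elements reached from $X$ along $\pi$. We write $x\pi$ for $\{x\}\pi$.

*Formulae* are Boolean combinations of $\top$ and the constructs in Table 1. The last column is used only in Section 5.

| Feature | Formula | Holds at $x$ iff | SHACL component |
|---|---|---|---|
| base | $\{a\}$ | $x$ is the constant $a$ | `sh:hasValue` |
| base | $\exists\pi.\varphi$ | some $y\in x\pi$ satisfies $\varphi$ | `sh:qualifiedValueShape`, `sh:qualifiedMinCount 1` |
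| C | $\exists^{\ge n}\pi.\varphi$ | at least $n$ elements of $x\pi$ satisfy $\varphi$ | the same, with count $n$ |
| E | $\pi=R$ | $x\pi=xR$ | `sh:equals` |
| O′ | $\pi\le R$ | $y\le z$ for all $y\in x\pi$, $z\in xR$ | `sh:lessThanOrEquals` |
| O′ | $\pi<R$ | $y<z$ for all $y\in x\pi$, $z\in xR$ | `sh:lessThan` |

*Table 1: The SCL constructs used in this article.*

We abbreviate $\neg\exists\pi.\neg\varphi$ to $\forall\pi.\varphi$. A constant $a$ used as a formula abbreviates $\exists\mathsf{isA}.\{a\}$, and the elements satisfying it form the *class* $a$.

A formula is (finitely) *satisfiable* if it holds at some element of some (finite) structure. *Sentences* define monadic shape relations and assign targets to them. We only need sentences of the form
$$\Sigma(c)\ \wedge\ \forall x.\,\bigl(\Sigma(x)\leftrightarrow\psi(x)\bigr),\tag{1}$$
where $\psi$ is a formula as above. Such a sentence is non-recursive, since $\psi$ mentions no shape relation.

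## 4. SCL Satisfiability

### 4.1. Encoding a Machine

Fix a machine $K$. We use its counter names $H,V$ as relation names and its states as constants. We add a relation name $D$ and constants $c,z_H,z_V$. Intuitively, class $c$ holds the elements that represent pairs of counter values, class $z_R$ those where counter $R$ is zero, and class $q$ those where the run visits state $q$.

Let $\mu_K$ be the conjunction of the following base formulae:
$$
\begin{array}{lll}
\text{(M1)} & \exists R.\top\ \wedge\ \forall R.c & \text{for } R\in\{H,V\};\\[2pt]
\text{(M2)} & (z_H\to\forall V.z_H)\ \wedge\ (z_V\to\forall H.z_V); & \\[2pt]
\text{(M3)} & q\to\forall R.q' & \text{if } q \text{ carries } \mathrm{inc}(R,q');\\[2pt]
\text{(M4)} & \bigl((\exists R.q)\to q'\bigr)\ \wedge\ \bigl((q\wedge z_R)\to q''\bigr) & \text{if } q \text{ carries } \mathrm{dec}(R,q',q'');\\[2pt]
\text{(M5)} & \neg q_h. &
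\end{array}
$$

Let $\gamma$ be any one of the following three formulae, labelled by their fragments:
$$
\begin{array}{ll}
[\mathsf{SE}] & (HV=D)\ \wedge\ (VH=D);\\[2pt]
[\mathsf{SAC}] & \neg\exists^{\ge2}(HV\cup VH).\top;\\[2pt]
[\mathsf{SO}'] & (H\le H)\ \wedge\ (V\le V)\ \wedge\ \bigwedge_{\pi\in\{HV,\,VH\}}\bigl((\pi\le D)\wedge\neg(\pi<D)\bigr).
\end{array}
$$

The reduction maps $K$ to the formula
$$\psi_K\ :=\ \{c\}\ \wedge\ \exists\mathsf{isA}^-.(q_0\wedge z_H\wedge z_V)\ \wedge\ \forall\mathsf{isA}^-.(\mu_K\wedge\gamma).$$
It can hold only at $c$. It says that class $c$ contains an *origin* satisfying $q_0\wedge z_H\wedge z_V$, and that $\mu_K\wedge\gamma$ holds throughout this class.

### 4.2. Undecidability Results

**Lemma 2.** *In a model of $\psi_K$, every $x$ in class $c$ satisfies $xHV=xVH$.*

*Proof.* By (M1), every element of class $c$ has $H$-successors and $V$-successors, and they all lie in class $c$. In particular, $xHV$ and $xVH$ are non-empty.

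- **[SE]** Both sets equal $xD$.
- **[SAC]** Their union has at most one element.
- **[SO′]** By antisymmetry, $H\le H$ and $V\le V$ make $H$ and $V$ functional on class $c$. So $xHV=\{y\}$ and $xVH=\{y'\}$ for some $y,y'$. As $HV\le D$ holds and $HV<D$ fails, some $z\in xD$ has $y\le z$ but not $y<z$. Hence $y=z\in xD$, and likewise $y'\in xD$. Now $HV\le D$ gives $y\le y'$ and $VH\le D$ gives $y'\le y$, so $y=y'$. ∎

**Lemma 3.** *If $K$ halts, then $\psi_K$ is unsatisfiable.*

*Proof.* Suppose $\psi_K$ has a model, with origin $o$, and put $X_{i,j}:=oH^iV^j$. By (M1), these sets are non-empty subsets of class $c$. By Lemma 2, $YHV=YVH$ for every subset $Y$ of class $c$. Therefore
$$X_{i,j}H=X_{i+1,j},\qquad X_{i,j}V=X_{i,j+1}.$$
By (M2), each $X_{0,j}$ lies in class $z_H$, and each $X_{i,0}$ lies in class $z_V$.

We show by induction on the run that *if $(q,i,j)$ occurs, then $X_{i,j}$ lies in class $q$*. This is true initially, since $X_{0,0}=\{o\}$. There are three kinds of step on counter $H$, and those on $V$ are symmetric.

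- From $(q,i,j)$ to $(q',i+1,j)$. By (M3), the set $X_{i,j}H=X_{i+1,j}$ lies in class $q'$.
- From $(q,i+1,j)$ to $(q',i,j)$. Every $x\in X_{i,j}$ has an $H$-successor. That successor belongs to $X_{i+1,j}$, hence to class $q$. By (M4), $x$ is in class $q'$.
- From $(q,0,j)$ to $(q'',0,j)$. The set $X_{0,j}$ lies in classes $q$ and $z_H$, hence in class $q''$ by (M4).

Since $K$ halts, some non-empty $X_{i,j}$ lies in class $q_h$, contradicting (M5). ∎

**Lemma 4.** *If $K$ does not halt, then $\psi_K$ holds at $c$ in some graph. If $K$ cycles, this graph can be chosen finite.*

*Proof.* If the counters are unbounded, let $N:=\mathbb N$ and $s(i):=i+1$. Otherwise, choose $n$ greater than all counter values of the run, and let $N:=\{0,\dots,n+1\}$, with $s(i):=i+1$ for $i\le n$ and $s(n+1):=n$. In both cases:
$$\text{if } i \text{ or } s(i) \text{ is a counter value of the run, then } s(i)=i+1.\tag{2}$$

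Take as elements the constants and the *points* $(i,j)\in N\times N$. Name the points by distinct integer literals in the SO′ case, and by fresh IRIs otherwise. The relations $H$, $V$ and $D$ send $(i,j)$ to $(s(i),j)$, $(i,s(j))$ and $(s(i),s(j))$, respectively. Class $c$ consists of all points, class $z_H$ of those with $i=0$, and class $z_V$ of those with $j=0$. Class $q$ consists of the points $(i,j)$ such that $(q,i,j)$ occurs in the run.

The point $(0,0)$ is an origin. The relations $H,V,D$ are functions on points with $HV=VH=D$, which gives $\gamma$ in all three cases. Formulae (M1), (M2) and (M5) are immediate. We check (M3) and (M4) for $R=H$, the case $R=V$ being symmetric.

- Let $q$ carry $\mathrm{inc}(H,q')$. If $(q,i,j)$ occurs, then so does $(q',i+1,j)$, which is $(q',s(i),j)$ by (2).
- Let $q$ carry $\mathrm{dec}(H,q',q'')$. If $(q,s(i),j)$ occurs, then $s(i)=i+1$ by (2), so $(q',i,j)$ occurs. If $(q,0,j)$ occurs, then so does $(q'',0,j)$. ∎

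**Theorem 1.** *Under the conventions of Section 2, sentence and formula satisfiability, both unrestricted and finite, are undecidable for the non-recursive fragments* SE, SAC *and* SO′, *even with 4, 3 and 4 binary relations, respectively.*

*Proof.* The formula $\psi_K$ is computable from $K$ and belongs to the fragment of $\gamma$. It uses only $\mathsf{isA}$, $H$, $V$ and, except in the SAC case, $D$.

Consider the set of machines $K$ for which $\psi_K$ has no model, and the set of those for which it has no finite model. By Lemmas 3 and 4, each set contains every halting machine and no cycling machine. By Lemma 1, neither is decidable.

Finally, $\psi_K$ can hold only at $c$. So it is (finitely) satisfiable iff the sentence (1) with $\psi=\psi_K$ is. ∎

**Corollary 1** (Theorems 14–16 of [17]). *The problems in items 1–3 of Section 1 are undecidable, with the stated bounds.*

*Proof.* SO contains SO′, and each of SEC, SEO′ and SZAE contains SE. Theorem 1 covers SAC and SE directly. Adding T only enlarges a fragment. ∎

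### 4.3. Counting without Alternative Paths

This subsection is not needed for Corollary 1. It recovers both directions of the encoding from a single relation by colouring the points, a device also found in [3].

**Theorem 2.** *Sentence and formula satisfiability, both unrestricted and finite, are undecidable for the non-recursive fragment* SC, *even with 2 binary relations.*

*Proof.* Take a new relation $L$ and a new class $p$. Define $H$ as the set of $L$-edges with exactly one endpoint in class $p$, and $V$ as the set of remaining $L$-edges. A path of two $L$-edges changes membership in $p$ iff exactly one of its edges does. Hence, under this definition,
$$
\begin{aligned}
\exists H.\varphi\ &\equiv\ \bigl(p\wedge\exists L.(\neg p\wedge\varphi)\bigr)\vee\bigl(\neg p\wedge\exists L.(p\wedge\varphi)\bigr),\\
\exists V.\varphi\ &\equiv\ \bigl(p\wedge\exists L.(p\wedge\varphi)\bigr)\vee\bigl(\neg p\wedge\exists L.(\neg p\wedge\varphi)\bigr),\\
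\exists^{\ge2}(HV\cup VH).\top\ &\equiv\ \bigl(p\wedge\exists^{\ge2}LL.\neg p\bigr)\vee\bigl(\neg p\wedge\exists^{\ge2}LL.p\bigr).
\end{aligned}
$$
Rewriting the SAC version of $\psi_K$ with these equivalences gives an SC formula $\psi'_K$ over $L$ and $\mathsf{isA}$.

Every model of $\psi'_K$ becomes a model of $\psi_K$ once $H$ and $V$ are defined as above. So Lemma 3 holds for $\psi'_K$.

In the graph of Lemma 4, let $L:=H\cup V$, and let class $p$ consist of the points $(i,j)$ with $i$ even. Since $s$ always changes parity, the definition above gives back the original $H$ and $V$. So Lemma 4 holds for $\psi'_K$ too, and we conclude as in Theorem 1. ∎

## 5. From SCL to SHACL Decision Problems

The literature offers four notions of validity for SHACL documents [1, 8, 17]. Each starts from the assignments of shapes to nodes that agree with the shape definitions. These assignments may be *partial* or required to be *total*. *Brave* validity asks that one of them satisfies all targets. *Cautious* validity asks, in addition, that all of them do.

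**Corollary 2.** *Under each of the four semantics, on finite as well as arbitrary graphs, satisfiability and containment are undecidable for non-recursive SHACL documents in each of the fragments* SE, SC *and* SO′. *For* SO′, *the conventions of Section 2 are assumed.*

*Proof.* Let $\psi$ be $\psi_K$ for SE or SO′, and $\psi'_K$ for SC. Build a document $M$ with one shape for each subformula of $\psi$. Use the empty shape for $\top$, `sh:not` and `sh:and` for the connectives, and Table 1 for the other constructs, with $\pi$ as the value of `sh:path`. The only target is the node $c$, attached to the shape of $\psi$.

Each shape refers only to shapes of proper subformulae. By induction on subformulae, exactly one assignment agrees with the definitions on a given graph, namely the total one that records their truth values. Under all four semantics, a graph is therefore valid for $M$ iff $\psi$ holds at $c$. Undecidability of satisfiability follows from Lemmas 1, 3 and 4 as before.

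Let $M_\bot$ be the document built in the same way from $\neg\top$. No graph is valid for it. So $M$ is contained in $M_\bot$ on all (finite) graphs iff $M$ is not (finitely) satisfiable. ∎

## 6. Conclusion

The undecidability results of [17] have a common cause. Together with sequence paths, each of equality, counting and order can make two relations commute, and the base language can then simulate a two-counter machine. The same construction serves for sentences and formulae, for finite and arbitrary graphs, and for a fixed number of relations. It depends on sequence paths throughout, and so says nothing about fragments that lack them, such as O alone.

## References

[1] M. Andreşel, J. Corman, M. Ortiz, J. Reutter, O. Savković, M. Šimkus. Stable model semantics for recursive SHACL. *WWW 2020*, 1570–1580.

[2] A. Azevedo de Amorim, C. Zhang, M. Gaboardi. Kleene algebra with commutativity conditions is undecidable. arXiv:2411.15979, 2024.

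[3] F. Baader, U. Sattler. Expressive number restrictions in description logics. *Journal of Logic and Computation* 9(3), 319–350, 1999.

[4] R. Berger. The undecidability of the domino problem. *Memoirs of the AMS* 66, 1966.

[5] P. Blackburn, J. Seligman. Hybrid languages. *Journal of Logic, Language and Information* 4(3), 251–272, 1995.

[6] B. Bogaerts, M. Jakubowski, J. Van den Bussche. SHACL: a description logic in disguise. *LPNMR 2022*, 75–88.

[7] E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.

[8] J. Corman, J. Reutter, O. Savković. Semantics and validation of recursive SHACL. *ISWC 2018*, 318–336.

[9] F. Grandi. On expressive description logics with composition of roles in number restrictions. *LPAR 2002*.

[10] C. Hampson, A. Kurucz. Undecidable propositional bimodal logics and one-variable first-order linear temporal logics with counting. arXiv:1407.1386, 2014.

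[11] H. Knublauch, D. Kontokostas. Shapes Constraint Language (SHACL). W3C Recommendation, 2017.

[12] M. Leinberger, P. Seifer, T. Rienstra, R. Lämmel, S. Staab. Deciding SHACL shape containment through description logics reasoning. *ISWC 2020*, 366–383.

[13] M. Minsky. Recursive unsolvability of Post's problem of "tag" and other topics in theory of Turing machines. *Annals of Mathematics* 74(3), 437–455, 1961.

[14] M. Minsky. *Computation: Finite and Infinite Machines*, Chapter 14. Prentice-Hall, 1967.

[15] A. Oudshoorn. SHACL satisfiability: what can we learn from DLs? *DL 2025*, CEUR Workshop Proceedings 4091.

[16] A. Oudshoorn, M. Ortiz, M. Šimkus. Static analysis of recursive SHACL. *KR 2026*. arXiv:2605.02787.

[17] P. Pareti, G. Konstantinidis, F. Mogavero. Satisfiability and containment of recursive SHACL. *Journal of Web Semantics*, article 100721, 2022. Theorem numbers refer to arXiv:2108.13063, Section 7.2.

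[18] M. Schmidt-Schauß. Subsumption in KL-ONE is undecidable. *KR 1989*, 421–431.
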